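# A Short Proof of High Undecidability for Two-Buffer Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutagalung, Hundeshagen, Kuske, Lange and Lozes showed that simulation between Büchi automata, with one unbounded buffer and one buffer of capacity 0, is at least as hard as solving recursive Büchi games. It is therefore hard for the Boolean combinations of $\Sigma^1_1$-sets. We give a short proof of this theorem. It works directly with two letters for the unbounded buffer and one letter for the other, and Spoiler's automaton is a fixed automaton with five states. A small change covers every finite capacity of the second buffer.

## 1 Introduction

Simulation games compare two automata step by step: Spoiler builds a run of the first, and Duplicator has to build a matching run of the second. In buffered simulation she may postpone her answers while his letters wait in a FIFO buffer. With a single unbounded buffer, the winner can be computed in exponential time [7]. With two unbounded buffers, the problem is undecidable [4].

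Hutagalung, Hundeshagen, Kuske, Lange and Lozes [5] use games with several buffers to approximate the inclusion of trace closures. Their main lower bound says that one unbounded buffer and one buffer of capacity 0 can already express every Büchi game on a recursive graph [5, Thm. 9, Rem. 10, Cor. 11]. Their proof passes Turing machine configurations through the unbounded buffer. It builds gadgets for choosing a node, for forcing the choice of a node, and for checking a computation. It then modifies and connects these gadgets in both automata, and finally recodes both alphabets. The subject is taken up again in the journal version [6] and in Hutagalung's dissertation [3]. We have not been able to consult these two texts, so our comparisons refer to [5].

In this paper we prove the same theorem with one small construction on automata. Spoiler announces each letter by entering a state, and Duplicator must record that letter in her own state. If she records the wrong one, he wins by repeating the true letter for ever. Her automaton thus sees both ends of the buffer and can serve as the finite control of a queue machine. The rest is a short counter program. We obtain the following.

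- Recursive Büchi games reduce to simulation with capacities $(\omega,0)$ and buffer alphabets $\{a,b\}$ and $\{c\}$, even when Spoiler's automaton is a fixed one with five states (Thm. 5).
- Capacity 0 can be replaced by any finite capacity $r$, at the price of $r$ more states for Spoiler (Rem. 6).
- Each of these simulation relations is hard for the Boolean combinations of $\Sigma^1_1$-sets (Cor. 7).

The proof involves no checking of Turing machine configurations and no recoding of alphabets. The second point also matters for correctness. In [5, Rem. 10], the second alphabet is made unary by replacing words with powers of $c$. We do not see how to justify that step as written: Duplicator's automaton cannot tell where a power ends, so she appears free to follow a $c$-labelled path to her accepting sink when Spoiler has done nothing wrong. Lemma 4 below handles the unary alphabet directly.

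Several ingredients are borrowed. From [5] we take the use of the unbounded buffer as memory, and the accepting sink that makes Spoiler write what Duplicator wants. The latter is a form of the defender's forcing of Jančar and Srba [8]. Storing counters as unary blocks in a rotating queue goes back to Shepherdson and Sturgis [11]. Letting one player challenge a claim of the other is common in reductions from counter machines, see e.g. [1]. The order of moves in our queue games is that of the letter game of Henzinger and Piterman [2].

## 2 Büchi Automata and Two-Buffer Simulations

A *nondeterministic Büchi automaton* (NBA) has finitely many states, an initial state, transitions labelled by letters, and a set of accepting states. A run is *accepting* if it visits accepting states infinitely often.

All our automata have the alphabet $\{a,b,c\}$. The letters $a$ and $b$ travel through an unbounded FIFO buffer, and $c$ travels through a second buffer of capacity $r\in\mathbb N$. Letters are appended on the right and removed on the left.

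The simulation game on NBA $\mathcal A$ and $\mathcal B$ starts in the two initial states with empty buffers. Each round has two moves.

1. Spoiler takes one transition of $\mathcal A$ and appends its letter to the corresponding buffer.
2. Duplicator takes a finite, possibly empty, path in $\mathcal B$, removing each letter of the path from the front of the corresponding buffer. Afterwards the second buffer must hold at most $r$ letters.

A player who cannot move loses. Duplicator wins an infinite play if Spoiler's run is not accepting, or if her own run is accepting and every letter put into a buffer is eventually removed. We write $\mathcal A\sqsubseteq^{(\omega,r)}\mathcal B$ if she has a winning strategy. In [5] this relation is denoted $\sqsubseteq^{(\omega,r)}_{(\{a,b\},\{c\})}$. For $r=0$, Duplicator has to read each $c$ in the round in which it is played.

## 3 Undecidability

A *recursive Büchi game* (RBG) $G=(V,E,\mathit{Own},\mathit{Fin},v_I)$ has a decidable set $V$ of positive integers as nodes, decidable sets $E\subseteq V\times V$ and $\mathit{Own},\mathit{Fin}\subseteq V$, and an initial node $v_I$. The sets are given by Turing machines. Starting at $v_I$, player 0 chooses a successor at nodes in $\mathit{Own}$, and player 1 does so at the other nodes. A player who cannot move loses. Player 0 wins an infinite play if it visits $\mathit{Fin}$ infinitely often. Throughout, to *win a game* means to have a winning strategy in it.

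We use two textbook facts.

- **Trees** [10, Ch. 16]. For every $\Sigma^1_1$-set $S\subseteq\mathbb N$, one can compute from $n$ a decision procedure for a nonempty tree $T_n\subseteq\mathbb N^*$ that has an infinite branch iff $n\in S$.
- **Counter machines** [9, 11]. From a Turing machine deciding $S\subseteq\mathbb N^d$, one can compute a deterministic counter program that decides $S$. Its instructions are increments and decrements with zero test. It is started with the input in $d$ counters and 0 in the others.

Let $B\Sigma^1_1$ be the class of Boolean combinations of $\Sigma^1_1$-sets. Hardness refers to many-one reductions. The first statement is [5, Thm. 6]; we prove it without the product of games used there.

**Theorem 1.** *Deciding whether player 0 wins a given RBG is $B\Sigma^1_1$-hard.*

*Proof.* View $T_n$ as a game that starts at the root, with edges from parents to children. If $\mathit{Own}=\mathit{Fin}=T_n$, player 0 wins iff there is an infinite branch. If $\mathit{Own}=\mathit{Fin}=\emptyset$, she wins iff there is none. This covers $\Sigma^1_1$-sets and their complements.

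Every set in $B\Sigma^1_1$ is built from these by finitely many unions and intersections. For either operation, take the disjoint union of two games and add a new initial node with edges to the two old ones. Give this node to player 0 for a union and to player 1 for an intersection. ∎

The reduction from an RBG to $\sqsubseteq^{(\omega,0)}$ has three steps.

1. We write the RBG as a counter program (Lemma 2).
2. We keep the counters in a queue (Lemma 3).
3. We make Duplicator's automaton the finite control of that queue (Lemma 4).

A *counter game* has counters $z_1,\dots,z_k$, initially 0, and finitely many instructions. One instruction is initial and some are accepting. Each instruction addresses one counter $z$ and has one of four forms, where $m,m'$ are instructions.

- $\mathsf{inc}(m)$: add 1 to $z$ and go to $m$.
- $\mathsf{add}(m)$: player 1 adds a positive number of his choice to $z$; go to $m$.
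- $\mathsf{choose}(m,m')$: leave $z$ unchanged; player 0 decides whether to go to $m$ or to $m'$.
- $\mathsf{dec}(m,m')$: if $z>0$, subtract 1 and go to $m$; otherwise go to $m'$.

Player 0 wins a play if accepting instructions are executed infinitely often. A *skip* is a non-accepting instruction $\mathsf{choose}(m,m)$, and a *signal* is an accepting one.

**Lemma 2.** *From an RBG $G$ one can compute a counter game that player 0 wins iff she wins $G$.*

*Proof.* Take the following program, in which only the signals are accepting.

```
v := v_I
repeat for ever:
    if v ∈ Fin then signal
    w := 0
    if v ∈ Own then
        while player 0 chooses to continue: w := w + 1
        if (v,w) ∉ E then skip for ever
    else
        player 1 adds a positive number to w
        if (v,w) ∉ E then signal for ever
    v := w
```

The assignments and membership tests are terminating subroutines made of $\mathsf{inc}$ and $\mathsf{dec}$. Each test works on copies of its arguments and clears its auxiliary counters afterwards.

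In each pass of the outer loop, the owner of $v$ can name any successor $w$ of $v$. An owner who does anything else loses: if this is player 0, there are no further signals, and if it is player 1, there are infinitely many. In particular, the owner of a node without successors loses, as in $G$. If both players always name successors, they produce an infinite play of $G$ with one signal for each visit to $\mathit{Fin}$. So winning strategies of player 0 carry over in both directions. ∎

A *queue game* has a finite set $Q$ of states, an initial state $q_I$, a set $F\subseteq Q$, and finitely many *rules*
$$q\xrightarrow{u/x}q'\qquad\text{with } q,q'\in Q,\quad u\in\{a,b\}^*,\quad x\in\{a,b\}.$$
Such a rule removes $u$ from the queue and appends $x$. The players are Writer and Reader, and they start in the configuration $(q_I,\varepsilon)$. In a configuration $(q,w)$, Writer first names a letter $x$. Reader then picks a rule $q\xrightarrow{u/x}q'$ for this letter such that $w=uw'$, and the play continues in $(q',w'x)$. She loses if there is no such rule. She wins an infinite play if

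- Writer names $b$ only finitely often, or
- $F$ is visited infinitely often and infinitely many letters are removed.

**Lemma 3.** *From a counter game one can compute a queue game that Reader wins iff player 0 wins the counter game.*

*Proof.* By inserting skips, we may assume that every play addresses the counters in the cyclic order $z_1,\dots,z_k,z_1,\dots$. If the current instruction $\ell$ addresses $z_i$ and the counter values are $n_1,\dots,n_k$, we represent this position by the configuration
$$(\ell,\ a^{n_i}b\cdots a^{n_k}b\,a^{n_1}b\cdots a^{n_{i-1}}b).$$
A chain of $k$ rules labelled $\varepsilon/b$ leads from $q_I$ through fresh states to the initial instruction. Each instruction $\ell$ contributes the following rules, where $\hat\ell$ is a fresh state.

| instruction $\ell$ | rules |
|---|---|
| $\mathsf{inc}(m)$ | $\ell\xrightarrow{a/a}\ell,\quad \ell\xrightarrow{b/a}\hat\ell,\quad \hat\ell\xrightarrow{\varepsilon/b}m$ |
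| $\mathsf{add}(m)$ | the rules for $\mathsf{inc}(m)$, and $\hat\ell\xrightarrow{\varepsilon/a}\hat\ell$ |
| $\mathsf{choose}(m,m')$ | $\ell\xrightarrow{a/a}\ell,\quad \ell\xrightarrow{b/b}m,\quad \ell\xrightarrow{b/b}m'$ |
| $\mathsf{dec}(m,m')$ | $\ell\xrightarrow{b/b}m',\quad \ell\xrightarrow{ab/b}m,\quad \ell\xrightarrow{aa/a}\hat\ell,\quad \hat\ell\xrightarrow{a/a}\hat\ell,\quad \hat\ell\xrightarrow{b/b}m$ |

Call all rules introduced so far *proper*, and write $\bar a=b$ and $\bar b=a$. Whenever a state $q$ has a proper rule labelled $u/x$ but none labelled $u/\bar x$, add $q\xrightarrow{u/\bar x}\top$, where $\top$ is a new state. Also add $\top\xrightarrow{y/x}\top$ for all $x,y\in\{a,b\}$. Let $F$ consist of $\top$ and the accepting instructions. The queue is nonempty after every step, so Reader wins once she reaches $\top$.

The words $u$ in the proper rules of a state form one of the sets $\{\varepsilon\}$, $\{a,b\}$ and $\{b,ab,aa\}$. In states of the last two kinds, the queue begins with the unread part of the current block, which is a word in $a^*b$. Hence exactly one of these words $u$ is a prefix of the queue. If Writer names a letter $x$ for which the state has a proper rule labelled $u/x$, Reader has to use such a rule. Otherwise she moves to $\top$ and wins. We may therefore restrict attention to plays that use only proper rules.

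By the table, these rules lead from $(\ell,a^nb\,w)$ to $(\ell',w\,a^{n'}b)$, where the next instruction $\ell'$ and the new value $n'$ range over exactly the outcomes of executing $\ell$ on the value $n$. There are only two kinds of decision. Reader decides between $m$ and $m'$ in $\mathsf{choose}$. Writer decides how often to take the loop at $\hat\ell$ in $\mathsf{add}$, and thus which positive number to add. These are the decisions of players 0 and 1, respectively.

If Writer stays in that loop for ever, he names $b$ only finitely often and loses. Otherwise infinitely many instructions are executed. Each takes finitely many steps, removes one $b$ and appends one $b$. So Reader wins such a play iff accepting instructions are executed infinitely often. ∎

We now come to the automata. Spoiler's automaton $\mathcal A$ has the states $p,p_a,p_b,s_a,s_b$. The initial state is $p$, and $p_b,s_a,s_b$ are accepting. For $x\in\{a,b\}$, the transitions are
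$$p\xrightarrow{c}p_x,\qquad p_x\xrightarrow{x}p,\qquad p_x\xrightarrow{x}s_x,\qquad s_x\xrightarrow{x}s_x .$$
We say that Spoiler *announces* $x$ when he enters $p_x$, and that he *challenges* when he enters $s_x$. His run is accepting iff he challenges or announces $b$ infinitely often.

**Lemma 4.** *From a queue game one can compute an NBA $\mathcal B$ such that $\mathcal A\sqsubseteq^{(\omega,0)}\mathcal B$ iff Reader wins the queue game.*

*Proof.* The main states of $\mathcal B$ are the pairs $(q,y)\in Q\times\{a,b\}$, and $(q_I,a)$ is initial. For each rule $q\xrightarrow{u/x}q'$ and each $y\in\{a,b\}$ there is a *rule path*
$$(q,y)\xrightarrow{\ uc\ }(q',x)$$
through fresh intermediate states. There are four further states $e_a,e_b,f_a,f_b$, with the transitions
$$(q,y)\xrightarrow{a,b}e_y,\qquad e_y\xrightarrow{a,b}e_y,\qquad e_y\xrightarrow{y}f_y,\qquad f_y\xrightarrow{y}f_y$$
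for all $q$ and $y$. The accepting states are $f_a$, $f_b$ and those in $F\times\{a,b\}$.

An infinite queue play determines two runs: Spoiler announces Writer's letters and never challenges, and Duplicator follows the paths of Reader's rules. His run is accepting iff $b$ is named infinitely often. Hers is accepting iff $F$ is visited infinitely often, and it reads every letter iff infinitely many letters are removed from the queue. Therefore:

$(*)$ Reader wins the queue play iff these two runs satisfy Duplicator's winning condition.

*Suppose that Reader has a winning strategy.* Duplicator maintains a queue play that follows this strategy. Whenever Spoiler is in $p$ and the queue play is in $(q,w)$, she is in a state $(q,y)$ and the first buffer holds $w$. When Spoiler announces $x$, she lets Writer name $x$, obtains Reader's rule $q\xrightarrow{u/x}q'$, and follows its path to $(q',x)$. If Spoiler returns to $p$, he appends $x$ and she does not move, which restores the invariant.

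If he never challenges, she wins by $(*)$. If he challenges after announcing $x$, she empties the first buffer, which is nonempty, on her way from $(q',x)$ to $e_x$. She then answers each further $x$ by moving to $f_x$, and again she wins.

*Suppose that Duplicator has a winning strategy.* Reader maintains a simulation play that follows this strategy, in which Spoiler announces Writer's letters $x_1,x_2,\dots$ and never challenges. When Writer names $x_n$, she extends this play to the end of the round in which $x_n$ is announced.

At that point Duplicator has read exactly $n$ letters $c$. Each $c$-transition ends a rule path, and no rule path is reachable from $e_a$ or $e_b$. Her run thus begins with $n$ complete rule paths, say for the rules
$$q_{i-1}\xrightarrow{u_i/y_i}q_i\qquad(1\le i\le n,\ q_0=q_I).$$
By induction, the first $n-1$ of them are Reader's previous moves. We claim that the last one is a legal answer to $x_n$.

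- So far only $x_1\cdots x_{n-1}$ has entered the first buffer, so $u_1\cdots u_n$ is a prefix of this word. Hence $u_n$ is a prefix of the current queue.
- Spoiler could challenge now. His run would be accepting and would continue with $x_n^\omega$, so Duplicator's strategy would produce an accepting run as well. With no further $c$ available, her run from $(q_n,y_n)$ would have to end in the loop at $f_{y_n}$, reading $y_n^\omega$. Hence $y_n=x_n$.

Reader plays this rule, so she is never stuck. In the limit, Duplicator's run is the concatenation of the paths of Reader's rules. Duplicator wins the simulation play, so Reader wins the queue play by $(*)$. ∎

**Theorem 5.** *Let $\mathcal A$ be the five-state NBA above. From an RBG $G$ one can compute an NBA $\mathcal B$ over $\{a,b,c\}$ such that $\mathcal A\sqsubseteq^{(\omega,0)}\mathcal B$ iff player 0 wins $G$.*

*Proof.* Apply Lemmas 2, 3 and 4 in turn. ∎

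**Remark 6.** *For each finite $r\ge1$, Theorem 5 also holds for $\sqsubseteq^{(\omega,r)}$, with $\mathcal A$ preceded by a path labelled $c^r$.*

*Proof.* In Lemma 4, replace the transitions from $(q,y)$ to $e_y$ by a fresh path labelled $c^r$. If Reader wins, Duplicator waits for the first $r$ rounds and then plays as before. After a challenge, she uses the $r$ pending letters $c$ to reach $e_x$.

Conversely, let Duplicator follow a winning strategy. By the end of the round in which $x_n$ is announced, she has read at least $n$ of Spoiler's $n+r$ letters $c$. A challenge now would give her an accepting run with exactly $n+r$ letters $c$. Such a run consists of $n$ rule paths, ending in some $(q_n,y_n)$, followed by the path to $e_{y_n}$ and eventually the loop at $f_{y_n}$. So these $n$ rule paths are already complete before the challenge, and $y_n=x_n$. The rest of the proof is unchanged. ∎

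**Corollary 7.** *For every $r\in\mathbb N$, the relation $\sqsubseteq^{(\omega,r)}$ with buffer alphabets $\{a,b\}$ and $\{c\}$ is $B\Sigma^1_1$-hard, even for a fixed automaton with $r+5$ states on Spoiler's side.*

*Proof.* Combine Theorem 1 with Theorem 5 and Remark 6. ∎

Unused letters play no role in the game. The same bounds therefore hold for all disjoint buffer alphabets with at least two letters for the unbounded buffer and at least one for the bounded buffer.

## 4 Conclusion and Further Work

In this proof the bounded buffer carries no data. It only sets the deadline by which Duplicator must commit to a rule, and the threat of a challenge makes her commit to one that matches Spoiler's letter. The argument depends on two features of the game, and we do not know how to adapt it when either is dropped.

1. The second buffer has finite capacity. With two unbounded buffers there is no deadline, and Duplicator can look arbitrarily far ahead before she chooses a rule.
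2. Duplicator may leave letters in the first buffer when she moves. The counters are stored there, so the proof does not apply to the variant mentioned in [5] in which she must either wait or flush.
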